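# Reconciling Non-Obvious Manipulability and Proportional Fairness by Location-Weighted Averages in Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida, Kimura, Todo, and Yokoo showed that no ordered weighted average on an interval is both not obviously manipulable and individually fair. We examine how far this impossibility reaches. On the interval, it extends to every shift- and scale-invariant mechanism and to every positive fair share. It is reversed, however, when the weight of a report is a positive continuous function of its *location* rather than its rank. For $n\ge3$ agents on any compact convex subset of a finite-dimensional normed space, exactly one such average is not obviously manipulable, and this average satisfies proportional fairness. On the same domains and for every $n\ge2$, we also construct an anonymous, Pareto efficient, and proportionally fair mechanism that no group of co-located agents can obviously manipulate. This incentive property cannot be strengthened to strategy-proofness on any such Euclidean domain of dimension at least two.

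## 1 Introduction

Many collective decisions amount to choosing one point from a continuum, such as the site of a library, a score, or the division of a budget. Mechanism design asks for rules that make this choice fairly and give the agents no reason to lie. The facility location game is a basic model of the task. Each of $n$ agents reports an ideal location, a mechanism places one facility, and each agent pays her distance to it.

Averaging is a familiar way of making such decisions, but it rewards exaggeration. One may still hope for *non-obvious manipulability* (NOM), due to Troyan and Morrill [19], under which no lie improves an agent's best case or worst case. Averaging is attractive for its fairness, since every group has an influence proportional to its size. Aziz et al. [4] formalized this idea by a hierarchy of properties, ranging from *individual fair share* (IFS) up to *proportional fairness* (PF).

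Yoshida et al. [22] studied both criteria for *ordered weighted averages* (OWAs) on an interval. An OWA satisfies NOM only if it is an order statistic or ignores both extreme reports. It satisfies IFS only if both extreme reports have weight at least $1/n$. Hence no OWA satisfies NOM and IFS together.

On an interval, the conflict can be avoided by giving up averaging, since the uniform phantom mechanism, a generalized median, is strategy-proof and satisfies PF [4]. This remedy does not carry over to all convex domains [6, 13]. Two questions thus remain. Can a weighted average be both fair and not obviously manipulable? And are NOM and PF compatible on every convex domain?

**Table 1.** Compatibility of incentive properties with PF. Unless stated otherwise, $n\ge2$ and the domain is any compact convex subset of a finite-dimensional normed space. $k$-NOM is NOM for groups of $k$ co-located agents.

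| Mechanisms | Incentive property | Compatible with PF? |
|---|---|---|
| Invariant, on $[0,1]$ | NOM | ✗, nor with any positive fair share (Proposition 3) |
| Location-weighted averages, $n\ge3$ | NOM | ✓, by exactly one (Corollary 6, Theorem 7) |
| Location-weighted averages, $n\ge3$ | NOM and $k$-NOM for some $1<k<n$ | ✗, as no such average exists (Proposition 8) |
| Pareto efficient | $k$-NOM for all $k$ | ✓ (Theorem 10) |
| Pareto efficient, Euclidean domain of dimension $\ge2$ | Strategy-proofness | ✗ (Proposition 12) |

We answer both questions positively and identify limits on the answers, as Table 1 shows. Our first main result concerns *location-weighted averages* (LWAs), which give a report $a$ the weight $1/g(a)$ for a positive continuous function $g$. We prove that an LWA satisfies NOM if and only if, after scaling,
$$
\Bigl(1-\frac1n\Bigr)g(a)=\max_b\Bigl\{d(a,b)-\frac1n\,g(b)\Bigr\}\qquad\text{for every }a.
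$$
For $n\ge3$ this equation has a unique solution, and the resulting mechanism satisfies PF. So NOM *excludes* even IFS among OWAs, whereas it *implies* PF among LWAs. On $[0,1]$, the weight of a report $a$ is simply $1/(\max\{a,1-a\}-1/n)$.

Our second main result concerns groups. Two co-located agents can obviously manipulate the above average. By letting the weights depend on more of the profile, we obtain an anonymous and Pareto efficient mechanism that satisfies PF and resists obvious manipulations by co-located groups of all sizes. In particular, an impossibility theorem of Brandt et al. [6] for budget aggregation disappears when strategy-proofness is weakened to NOM.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 extends the impossibility of Yoshida et al. Section 5 characterizes the LWAs that satisfy NOM, and Section 6 proves their fairness. Section 7 treats stronger incentive properties, and Section 8 closes with open questions.

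## 2 Literature Review

OWAs were introduced by Yager [20], and their analysis by Yoshida et al. [22] is the closest work to ours. Averages whose weights depend on the values being averaged are also classical. They are special Bajraktarević means [5], and are called mixture operators in fuzzy aggregation [14]. Yager [21] proposed discounting agents whose reports look strategic. Equilibria of the standard average were studied by Renault and Trannoy [18] and, on convex domains, by Li et al. [12]. We are not aware of an earlier analysis of obvious manipulations for location-dependent weights.

Moulin [15] characterized strategy-proof mechanisms on a line. Freeman et al. [8] and Aziz et al. [4] singled out the uniform phantom mechanism by proportionality. The latter list higher dimensions and weaker incentive properties as future work. In higher-dimensional Euclidean spaces, strategy-proofness is known to be very restrictive [10, 17]. On the simplex, it conflicts with efficiency and proportionality under the $\ell_1$ and $\ell_\infty$ norms [6]. On the Euclidean triangle with even $n$, it already conflicts with unanimity and proportionality [13]. Fairness without strategy-proofness has been studied on the interval through the Nash welfare [11].

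NOM [19] has been applied to voting over finitely many alternatives by Aziz and Lam [3] and by Arribillaga and Bonifacio [1]. Arribillaga et al. [2] study obvious manipulations by arbitrary groups of voters, while our groups share one location. Ortega and Segal-Halevi [16] showed that NOM is compatible with proportionality in cake-cutting. Our sufficiency proofs follow a pattern familiar from this literature: truth-telling secures a guarantee, and the other agents can hold any report to that guarantee.

The boundary case $s=1/2$ of our equation (3) below defines, up to a factor of two, the extremal functions of Isbell [9] and Dress [7], which form the tight span of a metric space. Our weights solve an asymmetric version of their equation.

## 3 Model

Fix any norm on $\mathbb R^m$, and let $d(a,b):=\|a-b\|$. The domain $A\subseteq\mathbb R^m$ is compact and convex, has more than one point, and is scaled to have diameter one. The model of [22] is the case $A=[0,1]$. We write $t^+:=\max\{t,0\}$, and we call
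$$
e(a):=\max_{b\in A}d(a,b)
$$
the *eccentricity* of $a\in A$. The triangle inequality gives $1/2\le e(a)\le1$.

Let $N$ be a set of $n\ge2$ agents. Agent $i$ has an ideal location $x_i\in A$, and her cost for a facility at $y$ is $d(x_i,y)$. A *mechanism* is a map $f:A^n\to A$. It is *anonymous* if permuting the reports never changes the outcome. It is *Pareto efficient* (PE) if, at every profile $x$, no location in $A$ is weakly closer than $f(x)$ to all agents and strictly closer to some agent.

**Definition 1 (Location-Weighted Average).** Given a continuous function $g:A\to(0,\infty)$, the *location-weighted average (LWA)* $F_g$ is the mechanism
$$
F_g(x):=\frac{\sum_{i\in N}x_i/g(x_i)}{\sum_{i\in N}1/g(x_i)}.
$$

Every LWA is anonymous and continuous. Multiplying $g$ by a positive constant does not change $F_g$, and a constant $g$ gives the standard average.

Two elementary facts will be used repeatedly. The first is immediate from the convexity of the norm.

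**Observation 1.** *Let $y=\sum_j\lambda_jz_j/\sum_j\lambda_j$ with all $\lambda_j>0$. If $\sum_j\lambda_j\bigl(d(a,z_j)-\rho\bigr)\le0$, then $d(a,y)\le\rho$.*

**Observation 2.** *A continuous function $c$ on a convex set $U$ is constant if, for all $z,z'\in U$,*
$$
\liminf_{t\downarrow0}\frac{c(z+t(z'-z))-c(z)}{t}\ge0 .
$$

*Proof.* For $\varepsilon>0$, the function $t\mapsto c(z+t(z'-z))+\varepsilon t$ on $[0,1]$ cannot attain its maximum at any $t<1$. Thus $c(z)\le c(z')+\varepsilon$. Let $\varepsilon\to0$, and then exchange $z$ and $z'$. ∎

### 3.1 Incentive Properties

**Definition 2 (Strategy-Proofness).** A mechanism $f$ satisfies *strategy-proofness (SP)* if $d(x_i,f(x))\le d(x_i,f(x_i',x_{-i}))$ for all $x\in A^n$, $i\in N$, and $x_i'\in A$.

For a coalition $S$ with reports $x_S$, let $R_f(x_S)$ be the set of outcomes that arise as the remaining reports vary. Let $a_S$ denote the reports in which every member of $S$ names $a$.

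**Definition 3 (Non-Obvious Manipulability).** A mechanism $f$ satisfies *$k$-NOM* if, for every $S\subseteq N$ with $|S|=k$, every $a\in A$, and every $x'_S\in A^S$,
$$
\inf_{y\in R_f(a_S)}d(a,y)\le\inf_{y\in R_f(x'_S)}d(a,y),\tag{1}
$$
$$
\sup_{y\in R_f(a_S)}d(a,y)\le\sup_{y\in R_f(x'_S)}d(a,y).\tag{2}
$$
The case $k=1$ is *NOM*.

The members of $S$ share their true location, but they may tell different lies. If $f(a,\dots,a)=a$ for all $a$, then the left side of (1) is zero. All the mechanisms we construct have this property, so only (2) needs to be checked for them.

### 3.2 Fairness Properties

We use the definitions of Aziz et al. [4], with the range of a coalition measured by its diameter.

**Definition 4 (Proportional Fairness).** A location $y$ satisfies *proportional fairness (PF)* for a profile $x$ if, for every $S\subseteq N$ and every $i\in S$,
$$
d(x_i,y)\le1-\frac{|S|}{n}+r,\qquad\text{where }r:=\max_{j,j'\in S}d(x_j,x_{j'}).
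$$
*Unanimous fair share (UFS)* requires this only when $r=0$, and *individual fair share (IFS)* only when $|S|=1$. A mechanism satisfies one of these properties if its outcome does so at every profile.

## 4 Warm-Up: Invariant Mechanisms

In this section $A=[0,1]$. A mechanism $f$ is *invariant* if
$$
f(\lambda x_1+\mu,\dots,\lambda x_n+\mu)=\lambda f(x)+\mu
$$
whenever $\lambda>0$ and both profiles lie in $A^n$. Every OWA is invariant. The next proposition shows that invariance alone causes the incompatibility found in [22]. Its proof uses the same manipulation as theirs, namely reporting an endpoint, but it needs neither anonymity nor monotonicity.

**Proposition 3.** *Let $A=[0,1]$ and $\varepsilon>0$. No invariant mechanism satisfying NOM guarantees every agent a cost of at most $1-\varepsilon$.*

*Proof.* Suppose that $f$ is such a mechanism, and let $v:=\sup_{x_{-1}}f(0,x_{-1})$. The guarantee gives $v<1$.

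Assume $v>0$, and let agent 1 be located at $a:=v/2$. If she reports $0$, the outcome lies in $[0,v]$, so her worst-case cost is at most $v/2$. On the other hand, applying the map $z\mapsto a+(1-a)z$ to a profile $(0,x_{-1})$ yields a profile in which she is truthful and pays $(1-a)f(0,x_{-1})$. Her truthful worst-case cost is therefore at least $(1-a)v>v/2$, which violates (2).

Hence $v=0$, that is, agent 1 forces the outcome $0$ by reporting $0$. By the mirror-image argument, agent 2 forces the outcome $1$ by reporting $1$. These two conclusions contradict each other. ∎

A fair mechanism satisfying NOM must therefore look at where the reports lie in the domain, and not only at their relative positions. LWAs are a simple way of doing so.

## 5 Not-Obviously-Manipulable LWAs

The characterization is stated in terms of the following functions.

**Definition 5 (Balanced Function).** For $s\in(0,1)$, a continuous function $g:A\to\mathbb R$ is *$s$-balanced* if
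$$
(1-s)\,g(a)=\max_{b\in A}\{d(a,b)-s\,g(b)\}\qquad\text{for all }a\in A.\tag{3}
$$

Equivalently, we have
$$
d(a,b)\le(1-s)g(a)+s\,g(b)\qquad\text{for all }a,b\in A,\tag{4}
$$
and for every $a$ some $b$ attains equality. We call such a point $b$ an *opponent* of $a$.

**Proposition 4.** *For $0<s<1/2$, there is a unique $s$-balanced function $g_s$. It is convex and satisfies*
$$
0<\frac{e(a)-s}{1-s}\le g_s(a)\le e(a)\le1 .
$$
*There is also a $\frac12$-balanced function with values in $[0,1]$.*

*Proof.* Consider the operator
$$
(\Phi g)(a):=\frac1{1-s}\max_{b\in A}\{d(a,b)-s\,g(b)\}
$$
on the continuous functions on $A$. It is a contraction in the supremum norm, with factor $s/(1-s)<1$, so it has a unique fixed point $g_s$. As a maximum of convex 2-Lipschitz functions, $g_s$ is convex and 2-Lipschitz.

Let $b$ be an opponent of $a$. Applying (4) to the pair $(b,a)$ gives
$$
(1-s)g_s(a)+s\,g_s(b)=d(a,b)\le(1-s)g_s(b)+s\,g_s(a).
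$$
Since $s<1/2$, we get $g_s(a)\le g_s(b)$, and hence $g_s(a)\le d(a,b)\le e(a)$. Substituting $g_s\le1$ into the right side of (3) gives the lower bound.

Finally, by the Arzelà–Ascoli theorem, $g_s$ converges uniformly along some sequence $s\uparrow1/2$. The limit satisfies (3) with $s=1/2$. ∎

We can now state our first main result. We allow any group size, since this costs nothing in the proof and is needed in Section 7.

**Theorem 5.** *Let $1\le k\le n-1$ and $s:=k/n$. An LWA $F_g$ satisfies $k$-NOM if and only if a positive multiple of $g$ is $s$-balanced.*

*Proof.* For the if direction, we may assume that $g$ itself is $s$-balanced. Let a group $S$ of size $k$ be located at $a$.

Suppose that the group is truthful, and apply Observation 1 at $a$ with $\rho=(1-s)g(a)$ and $\lambda_j=1/g(x_j)$. Each member contributes $-(1-s)$ to the sum. By (4), each outsider contributes at most $s$. The sum is at most $-k(1-s)+(n-k)s=0$, so the group's cost never exceeds $(1-s)g(a)$.

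Now let the group report anything, let all outsiders report an opponent $b$ of $a$, and let $y$ be the outcome. Apply Observation 1 at $b$ with $\rho=s\,g(b)$. Each outsider contributes $-s$, and by (4) each member contributes at most $1-s$. Thus $d(b,y)\le s\,g(b)$, and so
$$
d(a,y)\ge d(a,b)-s\,g(b)=(1-s)g(a).
$$
This proves (2).

For the only if direction, suppose that $F_g$ satisfies $k$-NOM, and define the positive continuous function
$$
c(a):=\max_{b\in A}\frac{d(a,b)}{(1-s)g(a)+s\,g(b)} .
$$
If $c$ is constant, then $cg$ is $s$-balanced. It therefore suffices to verify the condition of Observation 2.

When all members of the group report $z$ and all outsiders report $b$, the outcome is
$$
y(z,b):=z+\frac{(1-s)g(z)}{(1-s)g(z)+s\,g(b)}\,(b-z).
$$
When the outsiders report arbitrary points $b_1,\dots,b_{n-k}$, the outcome is a convex combination of the points $y(z,b_j)$. This is seen by splitting the group's weight equally among the outsiders. Hence a group located at $a$ that reports $z$ has the worst-case cost
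$$
C(a,z):=\max_{b\in A}d(a,y(z,b)).
$$
In particular $C(a,a)=(1-s)c(a)g(a)$, and $k$-NOM gives $C(a,a)\le C(a,z)$.

Fix $z,z'\in A$, and put $v:=z'-z$ and $a_t:=z+tv$. Take a sequence $t\downarrow0$ along which $(c(a_t)-c(z))/t$ tends to its lower limit. For each $t$, choose a maximizer $b_t$ in $C(a_t,z)$ and a linear functional $u_t$ of dual norm at most one with
$$
u_t\bigl(y(z,b_t)-a_t\bigr)=C(a_t,z).
$$
Passing to a subsequence, we may assume $b_t\to b^*$ and $u_t\to u$. In the limit, $u(y(z,b^*)-z)=C(z,z)$. It follows that $b^*$ is a maximizer in $C(z,z)$, and hence in $c(z)$, and that
$$
u(b^*-z)=d(z,b^*)=C(z,z)+s\,c(z)g(b^*).\tag{5}
$$

The worst-case cost of the misreport $z$ satisfies
$$
C(a_t,z)=u_t\bigl(y(z,b_t)-z\bigr)-t\,u_t(v)\le C(z,z)-t\,u_t(v).
$$
By the definition of $c(a_t)$ and by (5), the truthful worst-case cost satisfies
$$
\begin{aligned}
C(a_t,a_t)&\ge d(a_t,b^*)-s\,c(a_t)g(b^*)\\
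&\ge u(b^*-z)-t\,u(v)-s\,c(a_t)g(b^*)\\
&=C(z,z)-t\,u(v)-s\,g(b^*)\bigl(c(a_t)-c(z)\bigr).
\end{aligned}
$$
Combining these bounds with $C(a_t,a_t)\le C(a_t,z)$, we obtain
$$
\frac{c(a_t)-c(z)}{t}\ge\frac{u_t(v)-u(v)}{s\,g(b^*)}\longrightarrow0 .
$$
By Observation 2, $c$ is constant. ∎

Together with Proposition 4, the case $k=1$ gives the following.

**Corollary 6.** *For $n\ge3$, exactly one LWA satisfies NOM, namely $F^*:=F_{g_{1/n}}$.*

The weights of $F^*$ can be approximated by iterating $\Phi$, where each step divides the error by at least $n-1$. On several natural domains they have a closed form.

**Example 1.** Suppose that
$$
e(a)+e(b)\ge1+d(a,b)\qquad\text{for all }a,b\in A.\tag{6}
$$
For $s<1/2$ and $g=(e-s)/(1-s)$, the right side of (4) equals $e(a)-\frac{s}{1-s}(1-e(b))$, which is at least $d(a,b)$ by (6). If $b$ is a farthest point from $a$, then (6) forces $e(b)=1$, so equality holds. Thus $g=g_s$, and $F^*$ gives a report $a$ a weight proportional to
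$$
\frac{1}{e(a)-1/n}.
$$

Condition (6) holds for the ball of radius $1/2$ around the origin in any norm, where $e(a)=1/2+\|a\|$. In particular, it holds for the interval.

It also holds for the probability simplex in $\mathbb R^m$ with $d(a,b)=\frac12\|a-b\|_1=1-\sum_j\min\{a_j,b_j\}$, where $e(a)=1-\min_ja_j$. To see this, assume $\min_ja_j\ge\min_jb_j$. A coordinate with $b_j\ge1/m$ contributes at least $\min_ja_j$ to the sum, and any other coordinate contributes at least $\min_jb_j$.

**Example 2.** We revisit the example of [22], with five agents on $[0,1]$ and a manipulator located at $0.3$. Under the standard average, her worst outcome is $0.86$ when she is truthful and $0.8$ when she reports $0$, so the lie is an obvious manipulation.

Under $F^*$, the report $0.3$ has weight $2$, while the reports $0$ and $1$ have weight $1.25$. If the others report $1$, truth-telling yields $(0.6+5)/7=0.8$, and reporting $0$ yields $5/6.25=0.8$.

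In other words, an exaggerated report pulls from farther away but carries less weight. Equation (3) calibrates the weights so that the agent gains nothing in the worst case.

## 6 Proportionality-Based Fairness

The weights of $F^*$ were determined by the incentives of a single agent, without reference to fairness. They nevertheless protect every coalition.

**Theorem 7.** *For $n\ge3$, the unique LWA satisfying NOM also satisfies PF. If the norm is Euclidean, it satisfies PE as well.*

*Proof.* Write $g=g_{1/n}$, so that $0<g\le1$. Fix a profile $x$, a coalition $S$ of diameter $r$, and an agent $i\in S$. Put $\sigma:=|S|/n$ and $\rho:=1-\sigma+r$.

For $j\in S$, we have $d(x_i,x_j)\le r$, and hence
$$
\frac{d(x_i,x_j)-\rho}{g(x_j)}\le-\frac{1-\sigma}{g(x_j)}\le-(1-\sigma).
$$
If there is an agent $j\notin S$, then $\sigma\le1-1/n$. Applying (4) to the pair $(x_j,x_i)$ and using $g(x_i)\le1$, we get
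$$
d(x_i,x_j)\le1-\Bigl(1-\frac1n\Bigr)\bigl(1-g(x_j)\bigr)\le1-\sigma\bigl(1-g(x_j)\bigr)\le\rho+\sigma g(x_j).
$$
Summing over all agents gives
$$
\sum_{j\in N}\frac{d(x_i,x_j)-\rho}{g(x_j)}\le-|S|(1-\sigma)+(n-|S|)\sigma=0 .
$$
By Observation 1, $d(x_i,F^*(x))\le\rho$, which is PF.

Under the Euclidean norm, $F^*(x)$ minimizes $\sum_jd(x_j,y)^2/g(x_j)$ over all $y$, so it admits no Pareto improvement. ∎

## 7 Stronger Incentive Properties

PF gives guarantees to groups, so it is natural to ask whether groups can also be kept from manipulating. Among LWAs, the answer is negative.

**Proposition 8.** *Let $n\ge3$ and $2\le k\le n-1$. No LWA satisfies both NOM and $k$-NOM.*

*Proof.* Let $g=g_{1/n}$ and $s=k/n$. If the statement fails, then by Theorem 5 and Corollary 6, $cg$ is $s$-balanced for some constant $c>0$.

Applying (4) to $g$ in both orders shows that $d(a,b)\le(1-\tau)g(a)+\tau g(b)$ holds for $\tau=1/n$ and $\tau=1-1/n$, and hence for $\tau=s$. Thus, if $c>1$, no point has an opponent under $cg$. If $c<1$, then $cg<1$, so $cg$ violates (4) for two points at distance one. Therefore $c=1$.

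Let $\gamma:=\min g>0$, and let $M$ be the convex set of minimizers of $g$. By (4), its diameter is at most $\gamma$. Take a point $a$ in the relative interior of $M$, and an opponent $b$ of $a$ for the parameter $s$. Then
$$
(1-s)\gamma+s\,g(b)=d(a,b)\le\Bigl(1-\frac1n\Bigr)\gamma+\frac1n\,g(b).
$$
As $s>1/n$, this gives $g(b)=\gamma$, so $b\in M$ and $d(a,b)=\gamma$. The segment from $b$ to $a$ can be extended beyond $a$ within $M$, which contradicts the bound on the diameter. ∎

We overcome this obstacle by specifying, for each share $s\in(0,1]$ of the population, the cost $V_s(a)$ guaranteed to a group of that share located at $a$. Let $h$ be one half of the $\frac12$-balanced function from Proposition 4, and define
$$
V_s(a):=\begin{cases}
(e(a)-s)^+&\text{if }s>1/2,\\
h(a)&\text{if }s=1/2,\\
\max_{b\in A}\{d(a,b)-(e(b)-1+s)^+\}&\text{if }s<1/2.
\end{cases}
$$
For every $s\le1/2$, we then have
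$$
V_s(a)=\max_{b\in A}\{d(a,b)-V_{1-s}(b)\}.\tag{7}
$$
These functions have three properties.

- **(V1)** $(e(a)-s)^+\le V_s(a)\le1-s$. This is clear for $s>1/2$. For $s=1/2$, it follows from $h\le1/2$ and (7). For $s<1/2$, it follows from (7) and the bounds $d(a,b)-(1-s)\le V_{1-s}(b)\le s$.
- **(V2)** $V_s(a)$ is nonincreasing in $s$. On $[1/2,1]$, this follows from the definition and (V1). Equation (7) transfers it to $(0,1/2]$.
- **(V3)** If $V_s(a)>0$, then $s<1$ and some $b\in A$ satisfies $d(a,b)\ge V_s(a)+V_{1-s}(b)$. For $s\le1/2$, take a maximizer in (7). For $s>1/2$, take a farthest point from $a$ and use $V_{1-s}\le s$.

A *bloc* of a profile is a maximal set of agents with the same report, and its *share* is its size divided by $n$. The main step is to show that all the guarantees can be met at once, together with PF.

**Proposition 9.** *Let a profile have blocs at locations $z_j$ with shares $s_j$. Then there is a location $y\in A$ that satisfies PF and has $d(z_j,y)\le V_{s_j}(z_j)$ for every bloc $j$.*

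*Proof.* Write $d_{ij}:=d(z_i,z_j)$. It suffices to check PF for unions of blocs, since completing a coalition to such a union does not change its diameter.

Suppose first that there are two blocs, each of share $1/2$. By (7), $d_{12}\le h(z_1)+h(z_2)$, so some point of the segment $[z_1,z_2]$ meets both guarantees. Each agent's cost there is at most $\min\{1/2,d_{12}\}$, which gives PF.

In all other cases, at most one bloc has share at least $1/2$. If it exists, we call it *large* and give it the index $0$. The other blocs are *small*. For a small bloc $j$, put
$$
\gamma_j:=\frac{V_{s_j}(z_j)}{1-s_j}\in(0,1],\qquad\lambda_j:=\frac{s_j}{\gamma_j}\ge s_j .
$$
Except in Step 2, we take $y$ to be the average of the points $z_j$ with weights $\lambda_j$, where a weight $\lambda_0\ge s_0$ is chosen in Step 3.

We describe the requirements by *demands* $(T,i,\rho)$. Here $T$ is a set of blocs, whose total share we denote by $\sigma$, and $i\in T$. There are two types:

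- (a) $T=\{i\}$, the bloc $i$ is small, and $\rho=V_\sigma(z_i)$;
- (b) $\rho=1-\sigma+r$, where $r$ is the diameter of the locations in $T$.

We need $d(z_i,y)\le\rho$ for every demand, and also the guarantee of the large bloc.

*Step 1: common estimates.* For every demand and every bloc $j$,
$$
d_{ij}-\rho\le(e(z_j)-1+\sigma)^+.\tag{8}
$$
For type (a), this follows from the definition of $V_\sigma$. For type (b), it follows from $d_{ij}\le e(z_j)$.

If $j\notin T$ is small, then $\sigma\le1-s_j$, and (V1) gives
$$
e(z_j)\le1-(1-s_j)(1-\gamma_j)\le1-\sigma+\sigma\gamma_j .
$$
Together with (8), this yields
$$
\lambda_j(d_{ij}-\rho)\le\sigma s_j\qquad\text{for every small }j\notin T.\tag{9}
$$
Put $\mu:=\sigma$ for type (a), and $\mu:=\sum_{j\in T}\lambda_j$ for type (b). In both cases $\mu\ge\sigma$ and
$$
\sum_{j\in T}\lambda_j(d_{ij}-\rho)\le-(1-\sigma)\mu.\tag{10}
$$
If all blocs outside $T$ are small, then (9) and (10) give
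$$
\sum_j\lambda_j(d_{ij}-\rho)\le(1-\sigma)(\sigma-\mu)\le0,
$$
so the demand is met by Observation 1. This completes the proof when there is no large bloc.

From now on, assume that there is a large bloc, and put
$$
t:=s_0,\qquad\delta:=1-e(z_0),\qquad p:=e(z_0)-t=1-t-\delta .
$$

*Step 2: the case $p\le0$.* Take $y=z_0$, which meets the guarantee of the large bloc. A demand with $0\in T$ has type (b), and $d_{i0}\le r\le\rho$. A demand with $0\notin T$ has $\sigma\le1-t\le\delta$, so (8) gives $d_{i0}\le\rho$.

*Step 3: the case $p>0$.* Choose
$$
\lambda_0:=\max\Bigl\{t,\ \frac1p\sum_{j\ne0}\lambda_j(d_{0j}-p)\Bigr\}.
$$
Observation 1 and (V1) give $d(z_0,y)\le p\le V_t(z_0)$. Demands with $0\in T$ were settled in Step 1.

Consider a demand with $0\notin T$, and let $q:=1-t-\sigma$ be the total share of the small blocs outside $T$. By (8)–(10),
$$
\sum_j\lambda_j(d_{ij}-\rho)\le-(t+q)\mu+\sigma q+\lambda_0(\sigma-\delta)^+\le-t\mu+\lambda_0(\sigma-\delta)^+ .
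$$
It thus remains to prove
$$
\lambda_0(\sigma-\delta)\le t\mu.\tag{11}
$$
This is clear if $\sigma\le\delta$ or $\lambda_0=t$. So assume that $\sigma>\delta$ and $\lambda_0p=\sum_{j\ne0}\lambda_j(d_{0j}-p)$.

For a small bloc $j$, the definition of $V_{s_j}$ gives $d_{0j}\le(1-s_j)\gamma_j+(s_j-\delta)^+$. Since $p\ge(s_j-\delta)^+$ and $\gamma_j\le1$, we obtain
$$
d_{0j}-p\le\gamma_j\bigl(1-s_j-p+(s_j-\delta)^+\bigr)=\gamma_j\bigl(t+(\delta-s_j)^+\bigr).\tag{12}
$$
By (12), the small blocs outside $T$ contribute at most $q(t+\delta)$ to $\lambda_0p$. The blocs in $T$ contribute at most $t\mu$. For type (a), this follows from (12) and $s_i=\sigma>\delta$. For type (b), it follows from $d_{0j}-p\le e(z_0)-p=t$. Hence
$$
\lambda_0p\le t\mu+q(t+\delta).
$$
As $\sigma\le1-t\le t$, we also have $(\sigma-\delta)(t+\delta)=t\sigma-\delta(t+\delta-\sigma)\le t\mu$. Therefore
$$
\lambda_0p\,(\sigma-\delta)\le t\mu(\sigma-\delta)+q\,t\mu=t\mu\,p,
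$$
which is (11). ∎

Our second main result follows.

**Theorem 10.** *For every $n\ge2$ and every compact convex domain in a finite-dimensional normed space, there is an anonymous mechanism that satisfies PE, PF, and $k$-NOM for all $k\in\{1,\dots,n\}$.*

*Proof.* Let $Y(x)$ be the set of locations satisfying the conclusion of Proposition 9 for the profile $x$. It is nonempty and compact, and it does not depend on the names of the agents. Let $f(x)$ be the lexicographically first minimizer of $\sum_id(x_i,y)$ over $Y(x)$. Then $f$ is anonymous and satisfies PF.

The set $Y(x)$ is defined by upper bounds on the agents' costs. A Pareto improvement of $f(x)$ would thus lie in $Y(x)$ and have a smaller total cost. Hence $f$ satisfies PE.

Consider a group of share $s=k/n$ located at $a$. If it is truthful, it belongs to a bloc of share at least $s$, so by (V2) its cost is at most $V_s(a)$. If $V_s(a)=0$, inequality (2) follows. Otherwise, let all outsiders report the point $b$ given by (V3). Whatever the group reports, the bloc at $b$ has share at least $1-s$, so by (V2) the outcome $y$ has $d(b,y)\le V_{1-s}(b)$. Then $d(a,y)\ge V_s(a)$, which proves (2). ∎

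In budget aggregation, $A$ is the probability simplex. A mechanism is called *proportional* if it returns the standard average whenever all reports are vertices [8]. Brandt et al. [6] showed that, with at least three agents and three alternatives, no mechanism is proportional and satisfies PE and SP under the $\ell_1$ or the $\ell_\infty$ norm.

**Corollary 11.** *On the probability simplex with the $\ell_1$ or the $\ell_\infty$ norm, for every $n\ge2$, there is an anonymous and proportional mechanism that satisfies PE and $k$-NOM for all $k$.*

*Proof.* After scaling the diameter to one, the distance from $y$ to the $j$-th vertex is $1-y_j$ in both norms. Suppose that all reports are vertices, with $n_j$ reports at vertex $j$. The mechanism of Theorem 10 satisfies UFS, so its outcome has $y_j\ge n_j/n$ for every $j$. Both sides sum to one, and hence equality holds. ∎

Finally, SP cannot replace the incentive property in Theorem 10. The following is a version, for bounded domains, of a conflict known for the whole Euclidean space [10, 17]. We include a short proof.

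**Proposition 12.** *If the norm is Euclidean and $A$ has dimension at least two, then no mechanism satisfies SP, PE, and UFS.*

*Proof.* Suppose that $f$ does. Define
$$
\phi(a,b):=f(a,b,\dots,b),\qquad\alpha(a,b):=d(a,\phi(a,b)),\qquad\beta(a,b):=d(b,\phi(a,b)).
$$
By PE, $\phi(a,b)$ lies on the segment $[a,b]$, so $\alpha+\beta=d$. Applying SP to agent 1, and to the other agents one at a time, gives
$$
\alpha(a',b)\le d(a',\phi(a,b)),\qquad\beta(a,b')\le d(b',\phi(a,b)).\tag{13}
$$
Thus $\alpha$ is Lipschitz in $a$ and $\beta$ is Lipschitz in $b$. Since $\alpha+\beta=d$, both are jointly continuous.

Take $a_0,b_0\in A$ at distance one. UFS forces $\alpha(a_0,b_0)=1-1/n$ and $\beta(a_0,b_0)=1/n$. So there are convex neighborhoods $U$ of $a_0$ and $W$ of $b_0$, relative to $A$, such that $\alpha,\beta>0$ on $U\times W$.

For $a,a'\in U$ and $b\in W$, inequality (13) gives
$$
\beta(a',b)\ge d(a',b)-d(a',\phi(a,b)),
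$$
with equality at $a'=a$. The right side has gradient zero at $a'=a$, because $b$ and $\phi(a,b)$ lie in the same direction from $a$. By Observation 2, $\beta(\cdot,b)$ is constant on $U$. In the same way, $\alpha(a,\cdot)$ is constant on $W$.

Consequently, for $b,b'\in W$, the difference $d(a,b)-d(a,b')$ does not depend on $a\in U$. Differentiating at a relative interior point $a$ of $U$ shows that $b$ and $b'$ lie in the same direction from $a$. Hence $W$ is contained in a line, although it has the same dimension as $A$. ∎

## 8 Discussions and Concluding Remarks

The incompatibility of NOM and IFS among OWAs is a consequence of shift and scale invariance, and weighted averaging as such is no obstacle. For $n\ge3$, NOM selects a single LWA on every compact convex domain, and that LWA satisfies PF. More flexible weights also give Pareto efficiency in every norm and protection against co-located groups.

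Our two mechanisms have different merits. The average $F^*$ is continuous and often has a one-line formula, but co-located groups can obviously manipulate it. The mechanism of Theorem 10 resists such groups, but it relies on exact coincidences among the reports, and we do not claim that it is continuous. We leave open whether a continuous mechanism can have all the properties in that theorem.

Two further questions remain. One is whether PF is compatible, on every convex domain, with the absence of obvious manipulations by groups whose members have different locations, in the sense of [2]. The other is to characterize NOM for averages on the interval whose weights depend on both rank and location. Such a result would contain both the characterization of Yoshida et al. and the one-dimensional case of Corollary 6.
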